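\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\W{\mathbb{W}}
\def\B{\mathbb{B}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\sG{\mathsf{G}}
\def\cG{\mathcal{G}}
\def\cP{\mathcal{P}}
\def\cH{\mathcal{H}}
\def\Tr{\operatorname{Tr}}

\begin{document}

\title{\bf Noncolliding Gaussian free fields on a finite metric graph
have Dyson index equal to the vertex degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We condition $N$ independent centered Gaussian free fields on a finite
metric graph never to meet. The fields are confined by zero boundary values
or by masses at the vertices. For a fixed graph and $N\to\infty$, we prove
that at each non-boundary vertex of degree $d$ their local statistics are
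those of the log-gas with $\beta=d$. The bulk limit is ${\rm Sine}_d$, and
the top field has ${\rm Tracy\mbox{--}Widom}_d$ fluctuations.
The orthogonal and unitary symmetries of noncolliding Brownian motion with
finite duration are the cases $d=1$ and $d=2$. We also determine the global
fluctuations and the evolution along the edges near a vertex.
If degrees are bounded above and masses and edge lengths are bounded below,
the graph may grow arbitrarily fast with $N$. The local limits then hold at
all but a vanishing fraction of the vertices, and at every vertex of a torus.
The proof rests on a sharp asymptotic formula for the
Harish-Chandra--Itzykson--Zuber integral of two nearly semicircular spectra,
valid at every fixed positive coupling.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

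Let $\W_N=\{y\in\R^N: y_1<\cdots<y_N\}$ and $h_N(y)=\prod_{j<k}(y_k-y_j)$.
The Gaussian $\beta$-ensemble is the probability measure
\begin{equation}
\mu_\beta(dy)\propto h_N(y)^\beta e^{-\beta N|y|^2/4}\,dy,
\qquad y\in\W_N,
\label{eqn:mu}
\end{equation}
and $\beta>0$ is called its {\it Dyson index}. For $\beta=1,2,4$ it is the
eigenvalue law of the Gaussian orthogonal, unitary and symplectic ensembles
(GOE, GUE, GSE). For every $\beta$ it has local limits, namely the
${\rm Sine}_\beta$ process in the bulk \cite{VV09} and the Tracy--Widom law
${\rm TW}_\beta$ for the top particle \cite{RRV11}.

Two values of $\beta$ occur in a single system of noncolliding Brownian
motions (BMs). Start $N$ BMs at the origin and condition them not to meet
up to a finite time $T$. At time $T$ their law is a dilatation of $\mu_1$,
whereas at a fixed earlier time their local statistics for large $N$ are
those of $\mu_2$ \cite{KT02,NKT03}. Katori \cite{K12} read this system
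backwards from time $T$. He identified it, through a projective change of
time and space, with Dyson's $\beta=2$ model \cite{Dys62} started from
$\mu_1$, and concluded that the latter is a Pfaffian process.
The passage between the two classes is the transition of Pandey and Mehta
\cite{PM83,FNH99}, whose universality for Wigner matrices is studied in
\cite{EZ26}.

This raises the question of what determines $\beta$ in a system of
noncolliding paths, and which values can occur. We show that
{\it $\beta$ counts the directions in which one can leave the given point
of the time set}. To allow more than two directions, we replace the time
interval by a metric graph, that is, by finitely many intervals glued at
their end points. The analogue of BM with this time set is the Gaussian free
field of the metric graph \cite{Lup16}. We take $N$ independent centered
fields with variance $1/N$ per unit length and condition them to satisfy
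$\varphi_1<\cdots<\varphi_N$. For a fixed graph, and a vertex $v$ of degree
$d_v$ at which the fields are not pinned, our main theorem gives
\begin{equation}
N^{2/3}\Big(\frac{\varphi_N(v)}{\sigma_v}-2\Big)
\ \Longrightarrow\ {\rm TW}_{d_v},
\qquad N\to\infty,
\label{eqn:intro}
\end{equation}
together with convergence to ${\rm Sine}_{d_v}$ at each fixed bulk location.
The rest of the graph, including its cycles, lengths and masses, enters only
through the scale $\sigma_v$, which solves an explicit system of equations.
Thus the noncolliding condition alone produces every positive integer
$\beta$. With a positive mass our estimates are uniform in the size of a
torus. The top member of a tall stack of noncolliding massive surfaces over
the periodic square grid therefore fluctuates like the top GSE eigenvalue.
Over the periodic cubic grid it has ${\rm TW}_6$ fluctuations.

One case is elementary. A family of noncolliding paths issuing from one point
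contributes one factor $h_N$ at its other end \cite{Fis84}. On a star whose
$d$ legs are pinned at their outer ends, the law at the center is therefore
exactly a dilatation of $\mu_d$. Vandermonde factors are collected in the
same way when trapezoidal tiling domains are glued \cite{BGG26}.
On a general graph, each edge joining two unpinned vertices also contributes
a Harish-Chandra--Itzykson--Zuber (HCIZ) integral. Its logarithm is of order
$N^2$, the same as that of $h_N$, and the coupling need not be small.
The problem is to show that these integrals leave no trace in the local
statistics, and we have no determinantal or Pfaffian formula for doing so.

The leading order of the logarithm of the HCIZ integral is known
\cite{Mat94,GZ02}, and it is explicit for two semicircle laws \cite{BBMP14}.
For small coupling, finer expansions yield local universality in
several-matrix models \cite{FG16}. Our key lemma evaluates the integral
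itself, at any fixed positive coupling, for spectra close to semicircle laws.
The answer is a product of one-dimensional Mehler kernels in the Chebyshev
traces. It refines, at the level of transition densities, the known fact
that these traces behave as independent Ornstein--Uhlenbeck processes
\cite{Joh98,CD01}.

Other models on graphs are related to ours. The Kazakov--Migdal model
\cite{KM93} also has one HCIZ integral per edge, but it has the factor
$h_N^2$ at every vertex. Our choice of the scales $\sigma_v$ is the analogue
of the semicircular solution of that model found by Gross \cite{Gro92}.
Product formulas for its partition function on graphs appear in \cite{MO22}.
The extension of Dyson's model to trees discussed in \cite{Lup21} likewise
keeps the same $\beta$ at all points. Mutually avoiding lattice free fields
have been studied with the number of fields fixed and the volume large
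\cite{BG04}.

Section 2 defines the model and states the results. Section 3 contains the
proofs.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and Main Results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A {\it metric graph} $\sG$ will mean a finite graph with the following data.
Its vertices are divided into a nonempty set $V$ of {\it free} vertices and
a possibly empty set $\partial V$ of {\it pinned} vertices.
Each edge $e$ has a length $\ell_e>0$ and two distinct end points, at least
one of them free. Multiple edges are allowed. Each $v\in V$ has a degree
$d_v\ge1$ and a mass $m_v\ge0$. We assume that every connected component
contains a pinned vertex or a vertex of positive mass.

The Gaussian free field on $\sG$ vanishes on $\partial V$, and its values on
$V$ have density proportional to
$$
\exp\Big\{-\frac N2\sum_{e=uv}\frac{(\varphi(u)-\varphi(v))^2}{\ell_e}
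-\frac N2\sum_{v\in V}m_v\varphi(v)^2\Big\}.
$$
These values are joined along the edges by independent Brownian bridges with
variance $1/N$ per unit length. We condition $N$ independent copies to be
strictly ordered away from $\partial V$. As usual, this is done by taking
distinct values at the pinned vertices and letting them tend to zero.

Let $f(t,y|x)=\det[p(t,y_j|x_k)]_{j,k=1}^N$, where $p$ is the transition
density of standard BM. By the Karlin--McGregor formula, the configurations
$x^v=(\varphi_1(v),\dots,\varphi_N(v))\in\W_N$, $v\in V$, have joint density
proportional to
\begin{equation}
\prod_{v\in V}e^{-Nm_v|x^v|^2/2}
\prod_{\substack{e=uv\\ u,v\in V}}f(\ell_e/N,x^u|x^v)
\prod_{\substack{e=uv\\ u\in\partial V}}h_N(x^v)e^{-N|x^v|^2/2\ell_e}.
\label{eqn:model}
\end{equation}
Given these configurations, the edges carry independent noncolliding
Brownian bridges. We write $\P$ and $\E$ for the resulting law and
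expectation.

For $0\le q<1$ and $x,y\in\W_N$, let $X,Y$ be the corresponding diagonal
matrices and put
\begin{equation}
R_q(x,y)=(1-q^2)^{-N^2/2}\int_{{\rm U}(N)}
\exp\Big\{N\,\frac{2q\Tr XUYU^*-q^2|x|^2-q^2|y|^2}{2(1-q^2)}\Big\}dU,
\label{eqn:R}
\end{equation}
where $dU$ is the Haar probability measure. If $G$ is a GUE matrix with
density proportional to $e^{-N\Tr G^2/2}$, then the spectrum of
$qX+\sqrt{1-q^2}\,G$ has law $R_q(x,y)\mu_2(dy)$. Note that $R_0=1$.

\begin{lem}
\label{thm:scales}
Set $\sigma_u=0$ for $u\in\partial V$. The equations
\begin{equation}
\sigma_v^2\Big(m_v+\sum_{e\ni v}\frac1{\ell_e}\Big)
=\sum_{e=vu}\sqrt{\frac14+\frac{\sigma_u^2\sigma_v^2}{\ell_e^2}},
\qquad v\in V,
\label{eqn:sigma}
\end{equation}
have a unique positive solution. For $e=uv$ define $q_e\in[0,1)$ by
$q_e/(1-q_e^2)=\sigma_u\sigma_v/\ell_e$. Then the joint law of
$y^v=x^v/\sigma_v$, $v\in V$, is
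\begin{equation}
\frac1{Z_N}\prod_{e=uv}R_{q_e}(y^u,y^v)\prod_{v\in V}\mu_{d_v}(dy^v),
\label{eqn:product}
\end{equation}
where $Z_N$ is a normalization and an edge with a pinned end contributes
the factor $1$. If $d_v\le d_*$, $m_v\ge m_*>0$ and $\ell_e\ge\ell_*>0$ for
all $v$ and $e$, then $q_e/(1-q_e^2)\le d_*/(2m_*\ell_*)$ for all $e$.
\end{lem}

Define Chebyshev polynomials by $T_k(2\cos\phi)=2\cos k\phi$ and
$U_k(2\cos\phi)=\sin((k+1)\phi)/\sin\phi$. For $k\ge1$ put
$$
t_k(y)=\sum_{j=1}^NT_k(y_j)+N\delta_{k2},\qquad
\xi_k(y)=\frac{t_k(y)}{\sqrt k},\qquad
\epsilon_k={\bf 1}(k\mbox{ is even}).
$$
Let $\gamma_j$ be the $j/N$-quantile of the semicircle law on $[-2,2]$.
We use the following known properties of $\mu_\beta$, for fixed $\beta\ge1$
and $N\to\infty$.
\begin{itemize}
\item[(F1)] For $E_0\in(-2,2)$, the point process
$\sum_j\delta_{N\sqrt{4-E_0^2}\,(y_j-E_0)}$ converges in law, in the vague
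topology, to the translation-invariant process ${\rm Sine}_\beta$
\cite{VV09}.
\item[(F2)] For fixed $j_0$, the vector
$(N^{2/3}(y_{N+1-j}-2))_{j\le j_0}$ converges in law to the top $j_0$ points
of the ${\rm Airy}_\beta$ process. The top point has law ${\rm TW}_\beta$
\cite{RRV11}.
\item[(F3)] The sequence $(\xi_k)_{k\ge1}$ converges, in the sense of
finite-dimensional distributions, to independent Gaussian variables with
means $(2/\beta-1)\epsilon_k/\sqrt k$ and variance $2/\beta$ \cite{Joh98}.
\item[(F4)] For each $\varepsilon>0$, with probability tending to one,
$|y_j-\gamma_j|\le N^{-2/3+\varepsilon}\min(j,N+1-j)^{-1/3}$ for all $j$
\cite[Theorem 2.4]{BEY14}.
\end{itemize}
By a {\it local statistic} $\Xi(y)$ we mean either the point process in (F1)
or the vector in (F2). Its limit law under $\mu_\beta$ is denoted by
$\Pi_\beta$.

Throughout the paper,
$$
n=\lfloor N^{1/20}\rfloor,\quad r=N^{1/50},\quad
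\varrho(y)=\sqrt N\,|y-\gamma|,\quad
\B(s)=\{y\in\W_N:\varrho(y)\le s\}.
$$
Using the Mehler kernel
$$
M_q(a,b)=(1-q^2)^{-1/2}
\exp\Big\{\frac{2qab-q^2a^2-q^2b^2}{2(1-q^2)}\Big\},
$$
we define
$$
R^0_q(x,y)=\prod_{k=1}^nM_{q^k}(\xi_k(x),\xi_k(y)).
$$
All our results depend on the next estimate.

\begin{lem}
\label{thm:kernel}
For each $q_*<1$ there is a constant $C$ such that, for all large $N$,
all $q\in[0,q_*]$ and all $x,y\in\B(2r)$,
$$
|R_q(x,y)-R^0_q(x,y)|\le CN^{-1/2}\sqrt{R^0_q(x,x)R^0_q(y,y)}.
$$
\end{lem}

The main theorem is as follows.

\begin{thm}
\label{thm:local}
{\rm (i)} Fix a metric graph $\sG$ and choose a local statistic at each free
vertex. As $N\to\infty$, the variables $\Xi(y^v)$, $v\in V$, converge jointly
in law to independent variables with laws $\Pi_{d_v}$.

\noindent{\rm (ii)} Fix $d_*<\infty$, $q_*<1$, a local statistic $\Xi$ and a
bounded continuous function $F$. Then
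\begin{equation}
\lim_{N\to\infty}\ \sup_{\sG}\ \frac1{|V|}\sum_{v\in V}
\E\,\Big|\,\E\big[F(\Xi(y^v))\,\big|\,y^u,\ u\ne v\big]
-\int F\,d\Pi_{d_v}\Big|=0,
\label{eqn:uniform}
\end{equation}
where the supremum is over metric graphs of all sizes with
$\max_vd_v\le d_*$ and $\max_eq_e\le q_*$.
\end{thm}

Inserting a massless vertex in the interior of an edge does not change the
fields. Part (i) therefore gives $\beta=2$ at every fixed interior point of
an edge. In part (ii), the condition on $q_e$ can be checked by the last
assertion of Lemma \ref{thm:scales}. If the symmetries of $\sG$ act
transitively on $V$, all terms of the sum in (\ref{eqn:uniform}) are equal.
For a torus, solving (\ref{eqn:sigma}) gives the following.

\begin{cor}
\label{thm:torus}
Fix $D\ge1$ and $m>0$. Let $\sG$ be the torus $(\Z/L\Z)^D$ with unit edge
lengths, mass $m$ at every vertex and no pinned vertices, where $L=L_N\ge3$
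is an arbitrary sequence. Then $\sigma_v^2=D/\sqrt{m(m+4D)}$, and at every
vertex $\Xi(y^v)$ converges in law to $\Pi_{2D}$. In particular
(\ref{eqn:intro}) holds with $d_v=2D$.
\end{cor}

The vertices do remain correlated on the global scale. For $k\ge1$ define a
matrix $Q_k$ and a vector $b_k$, both indexed by $V$, by
$$
Q_k(v,v)=\sum_{e\ni v}\frac{1+q_e^{2k}}{2(1-q_e^{2k})},\qquad
Q_k(u,v)=-\sum_{e=uv}\frac{q_e^k}{1-q_e^{2k}}\quad(u\ne v),
$$
and $b_k(v)=(1-d_v/2)\epsilon_k/\sqrt k$. The matrix $Q_k$ is strictly
diagonally dominant, and hence positive definite.

\begin{thm}
\label{thm:global}
Fix a metric graph $\sG$. The law of $(y^v)_{v\in V}$ and the product measure
$\prod_v\mu_{d_v}$ are mutually contiguous: the probability of a sequence of
events tends to zero under one of them if and only if it does under the
other. The vectors $(\xi_k(y^v))_{v\in V}$, $k\ge1$, converge in the sense of
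finite-dimensional distributions to independent Gaussian vectors with means
$Q_k^{-1}b_k$ and covariances $Q_k^{-1}$. Moreover,
\begin{equation}
\lim_{N\to\infty}Z_N=\prod_{k\ge1}
\left(\frac{\prod_v(d_v/2)}{\det Q_k\,\prod_e(1-q_e^{2k})}\right)^{1/2}
\exp\Big\{\frac12b_k\cdot Q_k^{-1}b_k-\sum_v\frac{b_k(v)^2}{d_v}\Big\}.
\label{eqn:Z}
\end{equation}
\end{thm}

Finally we describe how the fields leave a vertex. By {\it noncolliding BM}
we mean the solution of
$$
dX_j(s)=\frac{dB_j(s)}{\sqrt N}+\frac1N\sum_{k\ne j}\frac{ds}{X_j(s)-X_k(s)},
\qquad 1\le j\le N,
$$
where the $B_j$ are independent standard BMs.

\begin{thm}
\label{thm:germ}
Fix a metric graph $\sG$ and $v\in V$. For an edge $e=vu$, let $X_e(t)$ be the
configuration on $e$ at distance $t$ from $v$, and put
$$
\kappa_e=\frac1{\ell_e}\Big(\frac{q_e\sigma_u}{\sigma_v}-1\Big),\qquad
\widehat X_e(s)=(1-\kappa_es)\,X_e\Big(\frac{s}{1-\kappa_es}\Big).
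$$
Let $\tau_N\to0$. Consider the conditional law of
$(\widehat X_e(s),\,0\le s\le\tau_N)_{e\ni v}$ given the configurations at
all vertices. Its total variation distance from the law of $d_v$ independent
noncolliding BMs started from $x^v$ tends to zero in probability.
\end{thm}

This covers the relaxation scales $N^{-1}$ of the bulk and $N^{-1/3}$ of the
top particles. If $\sG$ is a single massless interval with one pinned end,
the two laws agree exactly for all times, which is the equivalence in
\cite[Lemma 2.1]{K12}. The change of variables in Theorem \ref{thm:germ} is
adapted from that lemma.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Theorems}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Constants $c,C>0$ may depend on $\beta$, $d_*$, $q_*$ and other fixed
parameters, but not on $N$. Estimates are asserted for all large $N$.

\subsection{Proof of Lemma \ref{thm:scales}}

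Put $a_v=m_v+\sum_{e\ni v}\ell_e^{-1}$ and write (\ref{eqn:sigma}) as
\begin{equation}
a_v\sigma_v=\sum_{e=vu}\sqrt{\frac1{4\sigma_v^2}+\frac{\sigma_u^2}{\ell_e^2}}.
\label{eqn:sigma2}
\end{equation}
Given nonnegative values at the neighbors of $v$, this equation has a unique
positive root $\sigma_v=\mathcal F_v(\sigma)$. The map $\mathcal F$ is
continuous and nondecreasing. By our assumption on the components, the system
$a_vg_v-\sum_{e=vu}g_u/\ell_e=1$, with $g=0$ on $\partial V$, has a solution
that is positive on $V$. At $\sigma=Kg$, the left side of (\ref{eqn:sigma2})
exceeds the right side by at least $K-d_v/(2Kg_v)$. Hence
$\mathcal F(Kg)\le Kg$ for large $K$, and the iterates of $\mathcal F$
starting from $0$ increase to a positive solution.

Suppose that $\sigma,\sigma'$ are positive solutions and that
$\lambda=\max_v\sigma_v/\sigma'_v>1$. At a maximizing vertex,
(\ref{eqn:sigma2}) gives $a_v\sigma_v<\lambda a_v\sigma'_v$, which is absurd.
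This proves uniqueness. At a vertex where $\sigma$ is largest,
(\ref{eqn:sigma}) gives $m_v\sigma_v^2\le d_v/2$, and the last assertion of
the lemma follows.

For $q>0$ and $\alpha=q/(1-q^2)$, the HCIZ formula reads
\begin{equation}
\det[e^{N\alpha x_jy_k}]\ \propto\ h_N(x)h_N(y)R_q(x,y)
\exp\Big\{\frac{Nq^2(|x|^2+|y|^2)}{2(1-q^2)}\Big\}.
\label{eqn:HCIZ}
\end{equation}
Substitute $x^v=\sigma_vy^v$ in (\ref{eqn:model}) and apply (\ref{eqn:HCIZ})
to each determinant. Besides the factors $R_{q_e}$, the vertex $v$ receives
$$
h_N(y^v)^{d_v}\exp\Big\{-\frac N2|y^v|^2
\Big(a_v\sigma_v^2-\sum_{e\ni v}\frac{q_e^2}{1-q_e^2}\Big)\Big\}.
$$
The square root in (\ref{eqn:sigma}) equals $1/2+q_e^2/(1-q_e^2)$, so the
expression in the inner parentheses is $d_v/2$. This gives
(\ref{eqn:product}). \qed

\subsection{Estimates for the Chebyshev traces}

The density of $\mu_\beta$ has the form $e^{-H}$ on the convex set $\W_N$,
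with $\nabla^2H\ge\beta N/2$. By Gaussian concentration for uniformly
log-concave measures \cite{Led01}, a $\sqrt N$-Lipschitz function deviates
from its mean by more than $s$ with probability at most $2e^{-\beta s^2/4}$.
By (F4), $\varrho\le N^{1/100}$ with probability tending to one. Therefore
\begin{equation}
\mu_\beta(\varrho>s)\le e^{-cs^2},\qquad s\ge r/2.
\label{eqn:conc}
\end{equation}
For $k\le2n$ we also have
\begin{equation}
|t_k|\le Ck^2(1+\varrho)\ \mbox{ on }\B(N^{1/4}),\qquad
|t_k|\le3N(2+\varrho)^k\ \mbox{ on }\W_N.
\label{eqn:tk}
\end{equation}
The second bound is immediate. For the first, note that the semicircle
average of $T_k$ is $-\delta_{k2}$ and that its total variation on $[-2,2]$
is $4k$. Thus $|t_k(\gamma)|\le4k$. On $\B(N^{1/4})$ all coordinates lie in
$[-2-N^{-1/4},2+N^{-1/4}]$, where $|T_k'|\le Ck^2$, and
$\sum_j|y_j-\gamma_j|\le\varrho(y)$.

The measure $\mu_\beta$ is reversible for the operator
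$$
L_\beta=\frac2{\beta N}\sum_j\partial_{y_j}^2
+\sum_j\Big(\frac2N\sum_{i\ne j}\frac1{y_j-y_i}-y_j\Big)\partial_{y_j},
$$
with square field $\Gamma(f,g)=(2/\beta N)\nabla f\cdot\nabla g$.
We express both in terms of the $t_k$. Put
$$
\hat u_a=\sum_jU_a(y_j)-N\delta_{a0}=t_a+t_{a-2}+\cdots,\qquad
\hat w_{kl}=\hat u_{|k-l|}+\hat u_{|k-l|+2}+\cdots+\hat u_{k+l-2}.
$$
The first sum of traces runs over positive indices, so that $\hat u_0=0$.
Write $\psi[a,b]$ for the divided difference of a function $\psi$, with
$\psi[a,a]=\psi'(a)$. The Chebyshev polynomials satisfy $T_k'=kU_{k-1}$,
$\,yU_{k-1}=U_k+U_{k-2}$ with $U_{-1}=0$, and
$$
U_{k-1}[y,y']=\sum_{a+b=k-2}U_a(y)U_b(y'),\qquad
U_{k-1}U_{l-1}=U_{|k-l|}+U_{|k-l|+2}+\cdots+U_{k+l-2}.
$$
Since $\hat u_k-\hat u_{k-2}=t_k$, it follows that
\begin{equation}
\frac1N\sum_{i,j}U_{k-1}[y_i,y_j]-\sum_jy_jU_{k-1}(y_j)
=-t_k+\frac1N\sum_{a+b=k-2}\hat u_a\hat u_b.
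\label{eqn:loop}
\end{equation}
For a linear statistic,
$$
L_\beta\sum_j\psi(y_j)=\frac1N\sum_{i,j}\psi'[y_i,y_j]-\sum_jy_j\psi'(y_j)
+\frac{2/\beta-1}{N}\sum_j\psi''(y_j).
$$
We thus obtain the exact identities
\begin{align}
L_\beta t_k&=-k\Big(t_k-\Big(\frac2\beta-1\Big)\epsilon_k\Big)
+\frac kN\sum_{a+b=k-2}
\Big(\hat u_a\hat u_b+\Big(\frac2\beta-1\Big)\hat w_{a+1,b+1}\Big),
\label{eqn:Lt}\\
\Gamma(t_k,t_l)&=\frac2\beta\,kl\Big(\delta_{kl}+\frac{\hat w_{kl}}N\Big).
\label{eqn:Gt}
\end{align}

\subsection{Proof of Lemma \ref{thm:kernel}}

{\it Step 1: two expansions.}
Let ${\rm He}_k$ be the monic orthogonal polynomials for the weight
$e^{-Ny^2/2}$. For a partition $\lambda$ with at most $N$ parts, put
$H_\lambda(y)=\det[{\rm He}_{\lambda_k+N-k}(y_j)]/\det[y_j^{N-k}]$.
These symmetric polynomials are orthogonal in $L^2(\mu_2)$, with squared
norms
$$
c_\lambda=\prod_{(i,j)\in\lambda}\Big(1+\frac{j-i}N\Big).
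$$
The top-degree part of $H_\lambda$ is the Schur polynomial $s_\lambda$, and
$L_2H_\lambda=-|\lambda|H_\lambda$; see \cite{BF97}. Mehler's formula, the
Cauchy--Binet identity and (\ref{eqn:HCIZ}) give
\begin{equation}
R_q(x,y)=\sum_\lambda q^{|\lambda|}c_\lambda^{-1}H_\lambda(x)H_\lambda(y).
\label{eqn:Mehler}
\end{equation}
In particular,
\begin{equation}
R_q(x,x)\ge1,\qquad 0<R_q(x,y)\le\sqrt{R_q(x,x)R_q(y,y)}.
\label{eqn:CS}
\end{equation}

Give the variable $t_k$ degree $k$, and let $\cP_j$ be the space of
polynomials in $t_1,\dots,t_n$ of degree at most $j$. For $j\le n$ it is
identified with the space of symmetric polynomials in $y$ of degree at most
$j$, because $t_k$ is the $k$-th power sum plus terms of lower degree.
We equip $\cP_j$ with the $L^2$ norm $\|\cdot\|$ for which the $t_k$ are
independent centered Gaussian variables of variance $k$. Let
$\cH_j=\cP_j\ominus\cP_{j-1}$, and let $e^0_j(x)\in\cH_j$ represent
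evaluation at $x$ on $\cH_j$. Mehler's formula in each variable gives
\begin{equation}
R^0_q(x,y)=\sum_{j\ge0}q^j\langle e^0_j(x),e^0_j(y)\rangle.
\label{eqn:Mehler0}
\end{equation}
On the diagonal,
\begin{equation}
R^0_q(x,x)=\prod_{k\le n}(1-q^{2k})^{-1/2}
\exp\Big\{\frac{q^k}{1+q^k}\,\xi_k(x)^2\Big\}\ge1.
\label{eqn:diag}
\end{equation}

\medskip\noindent
{\it Step 2: degrees at most $n$.}
Write $\partial_k=\partial/\partial t_k$. By (\ref{eqn:Lt}) and
(\ref{eqn:Gt}), on $\cP_n$ we have $L_2=A_0+A_1/N$, where
$$
A_0=\sum_k(k^2\partial_k^2-kt_k\partial_k),\qquad
A_1=\sum_k\sum_{a+b=k-2}\hat u_a\hat u_b\,k\partial_k
+\sum_{k+l\le n}\hat w_{kl}\,kl\,\partial_k\partial_l.
$$
The operator $A_0$ acts as $-j$ on $\cH_j$, and $A_1$ strictly lowers the
degree. In the Hermite basis of $\cP_n$ one sees that $k\partial_k$ has norm
at most $\sqrt n$ and that multiplication by $t_k$ has norm at most
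$3\sqrt n$. Multiplication by $\hat u_a$ and by $\hat w_{kl}$ therefore has
norm at most $3n^{3/2}$ and $3n^{5/2}$, respectively. Hence
\begin{equation}
\|A_1/N\|\le\delta\quad\mbox{on }\cP_n,
\qquad\mbox{where }\delta=12n^6/N=O(N^{-7/10}).
\label{eqn:A1}
\end{equation}

Fix $j\le n$. On $\cP_{j-1}$ we have $A_0+j\ge1$, so $L_2+j$ is invertible
there, with inverse of norm at most $2$. For $g\in\cH_j$ there is thus a
unique $h\in\cP_{j-1}$ with $(L_2+j)(g+h)=0$. It is
$h=-(L_2+j)^{-1}A_1g/N$, and $\|h\|\le2\delta\|g\|$.

For $|\lambda|=j$, let $g_\lambda$ be the projection of $H_\lambda$ on
$\cH_j$. By the Frobenius formula \cite{Mac95}, $H_\lambda$ is congruent to
$\sum_{|\pi|=j}\chi^\lambda_\pi z_\pi^{-1}t_{\pi_1}t_{\pi_2}\cdots$ modulo
$\cP_{j-1}$. Here $\chi^\lambda$ is the character of the symmetric group, and
$z_\pi=\prod_kk^{i_k}i_k!$ if $\pi$ has $i_k$ parts equal to $k$.
The projections of the monomials $t_{\pi_1}t_{\pi_2}\cdots$ on $\cH_j$ are
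orthogonal, with squared norms $z_\pi$. By orthogonality of characters, the
$g_\lambda$ form an orthonormal basis of $\cH_j$. By uniqueness, $H_\lambda$
is the eigenfunction $g+h$ associated with $g=g_\lambda$. Since
$c_\lambda=1+O(n^2/N)$, the linear map $I_j:\cH_j\to\cP_j$ defined by
$I_jg_\lambda=c_\lambda^{-1/2}H_\lambda$ satisfies
$\|I_jg-g\|\le C\delta\|g\|$.

Let $e_j(x)\in\cH_j$ represent the functional $g\mapsto(I_jg)(x)$. The part of
(\ref{eqn:Mehler}) with $|\lambda|=j$ is $q^j\langle e_j(x),e_j(y)\rangle$.
Evaluation at $x$ on $\cP_j$ has squared norm $\sum_{i\le j}\|e_i^0(x)\|^2$.
Therefore
$$
\sum_{j\le n}q^j\|e_j(x)-e^0_j(x)\|^2
\le C\delta^2\sum_{j\le n}q^j\sum_{i\le j}\|e^0_i(x)\|^2
\le\frac{C\delta^2}{1-q}\,R^0_q(x,x).
$$
By the Cauchy--Schwarz inequality, the parts of degree at most $n$ in
(\ref{eqn:Mehler}) and (\ref{eqn:Mehler0}) differ by at most
$C\delta\sqrt{R^0_q(x,x)R^0_q(y,y)}$.

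\medskip\noindent
{\it Step 3: degrees above $n$.}
Put $\bar q=(1+q_*)/2$. We bound $R_{\bar q}(x,x)$ by the Gaussian case of
Wang's Harnack inequality \cite{Wan97}. For a function $\psi$ of the spectrum,
let $P\psi(x)$ be the mean of $\psi$ at $\sqrt{\bar q}\,X+\sqrt{1-\bar q}\,G$.
A shift of $G$ and the Cauchy--Schwarz inequality give
$$
(P\psi(x))^2\exp\Big\{-\frac{N\bar q}{1-\bar q}|x-y|^2\Big\}\le P(\psi^2)(y).
$$
Take $\psi=R_{\sqrt{\bar q}}(x,\cdot)$, for which
$P\psi(x)=\int\psi^2d\mu_2=R_{\bar q}(x,x)$. Integrate over $y$ with respect
to the invariant measure $\mu_2$, and use Jensen's inequality and
(\ref{eqn:conc}). For $x\in\B(2r)$ the result is
$$
\log R_{\bar q}(x,x)\le\frac{N\bar q}{1-\bar q}\int|x-y|^2\mu_2(dy)\le Cr^2.
$$
By (\ref{eqn:tk}) and (\ref{eqn:diag}), also
$\log R^0_{\bar q}(x,x)\le Cr^2$. The parts of degree above $n$ in
(\ref{eqn:Mehler}) and (\ref{eqn:Mehler0}) are therefore at most
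$(q_*/\bar q)^ne^{Cr^2}$ in absolute value. This is less than $N^{-1}$,
because $r^2=N^{1/25}=o(n)$. Since $R_q^0\ge1$ on the diagonal, the lemma
follows. \qed

\medskip
We record a consequence. For $\theta\in(q_*,1)$ and $K<\infty$, put
$$
\cG(\theta,K)=\Big\{y\in\B(2r):\ \sum_{k\le n}\theta^k\xi_k(y)^2\le K\Big\}.
$$
We have $|\log M_s(a,b)|\le Cs(1+a^2+b^2)$ for $0\le s\le q_*$. Hence, for
$x,y\in\cG(\theta,K)$, $q\le q_*$ and $J\le n$,
\begin{equation}
\begin{gathered}
C_K^{-1}\le R_q(x,y)\le C_K,\\
\Big|R_q(x,y)-\prod_{k\le J}M_{q^k}(\xi_k(x),\xi_k(y))\Big|
\le C_K\big((q_*/\theta)^J+N^{-1/2}\big).
\end{gathered}
\label{eqn:good}
\end{equation}

\subsection{Three lemmas for a single vertex}

\begin{lem}
\label{thm:exp}
Fix $\beta\ge1$ and an exponentially decaying sequence $\alpha_k\ge0$ with
$\max_k\alpha_k<\beta/4$. Put $S=\sum_{k\le n}\alpha_k\xi_k^2$. Then
$\int_{\B(2r)}e^Sd\mu_\beta\le C$.
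\end{lem}

\begin{proof}
Let $\widetilde S=\sum_{k\le n}\alpha_k\xi_k^2/(2k)$ and
$\eta=4\max_k\alpha_k/\beta<1$. Compute $L_\beta\widetilde S$ and
$\Gamma(S,\widetilde S)$ from (\ref{eqn:Lt}) and (\ref{eqn:Gt}).
The terms carrying a factor $1/N$ are at most cubic in the $t_k$.
By (\ref{eqn:tk}) and the decay of $\alpha_k$, their sum on $\B(N^{1/4})$ is
$O((1+\varrho)^3/N)=O(N^{-1/4})$. On this set, therefore,
\begin{align*}
L_\beta\widetilde S
&=\sum_{k\le n}\alpha_k\Big(-\xi_k^2
+\Big(\frac2\beta-1\Big)\frac{\epsilon_k\xi_k}{\sqrt k}+\frac2\beta\Big)+o(1)
\le-S+C\sqrt S+C,\\
\Gamma(S,\widetilde S)
&=\frac4\beta\sum_{k\le n}\alpha_k^2\xi_k^2+o(1)\le\eta S+1.
\end{align*}
Choose $C_0$ so that $S\le C_0r^2$ on $\B(2r)$, and put
$\phi=\exp\min(S,C_0r^2)$. Integration by parts gives
$$
0=\int\phi\,\Big(L_\beta\widetilde S
+{\bf 1}(S<C_0r^2)\,\Gamma(S,\widetilde S)\Big)d\mu_\beta.
$$
By (\ref{eqn:tk}), the integrand is everywhere at most
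$e^{C_0r^2}N^C(2+\varrho)^{Cn}$ in absolute value. By (\ref{eqn:conc}), the
complement of $\B(N^{1/4})$ contributes $o(1)$. Thus
$$
\int_{\B(N^{1/4})}\phi\,\big((1-\eta)S-C\sqrt S-C\big)\,d\mu_\beta\le o(1).
$$
The integrand is at least $\phi$ when $S$ exceeds a suitable constant.
When it does not, both the integrand and $\phi$ are bounded. Hence
$\int_{\B(N^{1/4})}\phi\,d\mu_\beta\le C$, and $\phi=e^S$ on $\B(2r)$.
\end{proof}

Taking $\alpha_k=\beta\theta^k/8$ and using (\ref{eqn:conc}), we find that
for every $\theta<1$,
\begin{equation}
\lim_{K\to\infty}\limsup_{N\to\infty}\mu_\beta(\cG(\theta,K)^c)=0.
\label{eqn:tight}
\end{equation}

The next lemma is the reason why the coupling need not be small.
By (\ref{eqn:CS}) and (\ref{eqn:diag}), each edge at a vertex adds strictly
less than $\xi_k^2/4$ to the exponent, while it also raises $\beta$ by one.

\begin{lem}
\label{thm:UI}
Fix an integer $d\ge1$ and $q_*<\theta<1$. For $q_1,\dots,q_d\in[0,q_*]$ put
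$W(y)=\prod_{i=1}^dR_{q_i}(y,y)^{1/2}$. Then
$$
\lim_{K\to\infty}\limsup_{N\to\infty}\ \sup_{q_1,\dots,q_d}
\int_{\cG(\theta,K)^c}W\,d\mu_d=0.
$$
In particular, $W$ is uniformly integrable under $\mu_d$ as $N\to\infty$.
\end{lem}

\begin{proof}
By Lemma \ref{thm:kernel} and (\ref{eqn:diag}), on $\B(2r)$ we have
$$
W\le C\exp\Big\{\frac d2\sum_{k\le n}\frac{q_*^k}{1+q_*^k}\,\xi_k^2\Big\}.
$$
The largest coefficient is $a=dq_*/(2(1+q_*))<d/4$. Lemma \ref{thm:exp}
therefore gives $p>1$ such that
\begin{equation}
\int_{\B(2r)}W^p\,d\mu_d\le C.
\label{eqn:Lp}
\end{equation}
By H\"older's inequality and (\ref{eqn:tight}), it remains to show that the
integral of $W$ outside $\B(r)$ tends to zero.

We claim that $W\mu_d$ has a log-concave density. This density is
proportional to the product, over $q=q_1,\dots,q_d$, of the square roots of
$h_N(y)^2e^{-N|y|^2/2}R_q(y,y)$. For $q=0$ this function is log-concave on
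$\W_N$. For $q>0$, by (\ref{eqn:HCIZ}), it is proportional to
$$
\exp\Big\{-\frac{N(1-q)}{2(1+q)}|y|^2\Big\}\,
\det\big[e^{-N\alpha(y_j-y_k)^2/2}\big],\qquad\alpha=\frac q{1-q^2}.
$$
By the Karlin--McGregor formula, the determinant is the probability that
$y+b(t)\in\W_N$ for all $t$, where $b$ is a standard Brownian bridge in
$\R^N$ from $0$ to $0$ of duration $1/(N\alpha)$. This condition is convex in
the pair $(y,b)$. Its probability is log-concave in $y$, by Pr\'ekopa's
theorem \cite{Pre73} for finitely many times and a passage to the limit.
This proves the claim.

The set $\{(y,s):y\in\B(s)\}$ is convex, so Pr\'ekopa's theorem also shows
that $\mathfrak m(s)=\int_{\B(s)}Wd\mu_d$ is log-concave in $s$. Since
$W\ge1$, (\ref{eqn:conc}) and (\ref{eqn:Lp}) give $1/2\le\mathfrak m(r)\le C$
and $\mathfrak m(2r)-\mathfrak m(r)\le Ce^{-cr^2}$. By concavity,
$$
\log\frac{\mathfrak m(N^2)}{\mathfrak m(r)}
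\le\frac{N^2}r\log\frac{\mathfrak m(2r)}{\mathfrak m(r)}
\le CN^2e^{-cr^2}\to0.
$$

Outside $\B(N^2)$ a crude estimate suffices. From (\ref{eqn:R}) and
$\Tr YUYU^*\le|y|^2$ we get $W\le C^{N^2}e^{aN|y|^2}$. For $a<a'<d/4$,
scaling in (\ref{eqn:mu}) gives $\int e^{a'N|y|^2}d\mu_d\le C^{N^2}$.
Outside $\B(N^2)$ we have $N|y|^2\ge N^4/2$, so this region contributes at
most $C^{N^2}e^{-cN^4}$.

The last assertion follows because $W$ is bounded on $\cG(\theta,K)$ by
(\ref{eqn:good}).
\end{proof}

\begin{lem}
\label{thm:indep}
Fix $\beta\ge1$, $J\ge1$ and a local statistic $\Xi$. Under $\mu_\beta$, the
variables $\Xi$ and $(\xi_1,\dots,\xi_J)$ converge jointly in law, and their
limits are independent.
\end{lem}

\begin{proof}
We use the change of variables of \cite{Joh98}. Given $c\in\R^J$, choose a
smooth compactly supported function $\psi$ equal to $\sum_{k\le J}c_kU_{k-1}$
on $[-3,3]$. For large $N$, the map $\Psi(y)=(y_j+\psi(y_j)/N)_{j\le N}$ is a
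diffeomorphism of $\W_N$. Thus, for bounded continuous $F$,
\begin{equation}
\int F(\Xi(y))\,d\mu_\beta=\int F(\Xi(\Psi(y)))\,e^{\Theta(y)}d\mu_\beta,
\label{eqn:change}
\end{equation}
where Taylor expansion gives $\Theta=\frac\beta2\Theta_1+\Theta_2+O(1/N)$ with
\begin{align*}
\Theta_1&=\frac1N\sum_{i,j}\psi[y_i,y_j]-\sum_jy_j\psi(y_j),\\
\Theta_2&=\frac{1-\beta/2}N\sum_j\psi'(y_j)
-\frac\beta{4N^2}\sum_{i,j}\psi[y_i,y_j]^2-\frac\beta{4N}\sum_j\psi(y_j)^2.
\end{align*}
The variable $\Theta_2$ is bounded, and it converges in probability to a
constant by (F4). By (\ref{eqn:loop}), (F3) and (F4),
$\Theta_1+\sum_kc_kt_k\to0$ in probability. In particular $\Theta_1$ is
tight. Its partial derivatives are bounded, so it is $C\sqrt N$-Lipschitz.
By Gaussian concentration, $e^\Theta$ is uniformly integrable.

In the limit, $\Psi$ acts on the statistic in (F1) as the translation
$\mathcal T$ by $\sqrt{4-E_0^2}\,\psi(E_0)$. On the statistic in (F2) it acts
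as the identity, which we also denote by $\mathcal T$. Let $(\Xi,t)$ be a
subsequential limit in law of $(\Xi,t_1,\dots,t_J)$. Pass to the limit in
(\ref{eqn:change}), and determine the constant by taking $F=1$. This gives
$$
\E[F(\mathcal T\Xi)e^{-\beta c\cdot t/2}]
=\E[F(\Xi)]\,\E[e^{-\beta c\cdot t/2}].
$$
Replace $F$ by $F\circ\mathcal T^{-1}$ and use the invariance of $\Pi_\beta$
under $\mathcal T$. The same identity then holds without $\mathcal T$.
Since $c$ is arbitrary, $\Xi$ and $t$ are independent. Their marginal laws
are given by (F1)--(F3), so the limit is unique.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

We prove (ii) first. Fix $\theta\in(q_*,1)$ and write $\cG_K=\cG(\theta,K)$.

\medskip\noindent
{\it Step 1: most configurations lie in $\cG_K$.}
For $v\in V$ let $W_v(y)=\prod_{e\ni v}R_{q_e}(y,y)^{1/2}$, and let $\nu_v$
be the probability measure proportional to $W_v\mu_{d_v}$. Then
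(\ref{eqn:product}) can be written as
$$
\frac1{Z'}\prod_{e=uv}\omega_e(y^u,y^v)\prod_{v\in V}\nu_v(dy^v),\qquad
\omega_e(x,y)=\frac{R_{q_e}(x,y)}{\sqrt{R_{q_e}(x,x)R_{q_e}(y,y)}}.
$$
By (\ref{eqn:CS}), $0<\omega_e\le1$ and $W_v\ge1$. By Lemma \ref{thm:UI},
there is $K_0$ such that $\nu_v(\cG_{K_0})\ge1/2$ for every $v$.
By (\ref{eqn:good}), $\omega_e\ge c$ on $\cG_{K_0}\times\cG_{K_0}$.
There are at most $d_*|V|$ edges, so $Z'\ge C_1^{-|V|}$, where $C_1$ does
not depend on the graph.

Given $\eta\in(0,1)$, Lemma \ref{thm:UI} provides $K$ such that
$\nu_v(\cG_K^c)\le\eta$ for every $v$. Let $\mathcal N$ be the number of
$v\in V$ with $y^v\notin\cG_K$. Bounding each $\omega_e$ by one gives
$\E[\eta^{-\mathcal N}]\le(2C_1)^{|V|}$. By Jensen's inequality,
\begin{equation}
\frac{\E[\mathcal N]}{|V|}\le\frac{\log(2C_1)}{\log(1/\eta)}.
\label{eqn:bad}
\end{equation}
The threshold on $N$ needed here does not depend on the graph either.

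\medskip\noindent
{\it Step 2: a vertex whose neighbors lie in $\cG_K$.}
Let $v$ have degree $d$, and suppose that $y^u\in\cG_K$ for each of its free
neighbors $u$. By (\ref{eqn:product}), the conditional law of $y^v$ is
proportional to $\Phi\mu_d$, where
$$
\Phi(y)=\prod_{i=1}^dR_{q_i}(y,z^i),\qquad q_i\le q_*,\quad z^i\in\cG_K.
$$
(For a pinned edge $q_i=0$, and $z^i$ is irrelevant.) We claim that,
uniformly in $d\le d_*$ and in these $q_i$ and $z^i$,
\begin{equation}
\frac{\int F(\Xi)\,\Phi\,d\mu_d}{\int\Phi\,d\mu_d}-\int F\,d\Pi_d\to0.
\label{eqn:claim}
\end{equation}
It suffices to prove this along a subsequence of an arbitrary sequence of
such data. We may thus assume that $d$ is constant, that each $q_i$ converges
to some $\tilde q_i$, and that each $\xi_k(z^i)$ converges to some
$\zeta^i_k$. Then $\sum_k\theta^k(\zeta^i_k)^2\le K$.

Let $(\zeta_k)$ be the Gaussian sequence in (F3). Apply (\ref{eqn:good}) on
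$\cG_{K'}$ with $K'\ge K$, and let $N$, $J$ and $K'$ tend to infinity in this
order. By (\ref{eqn:tight}) and Lemma \ref{thm:indep}, the pair $(\Xi,\Phi)$
converges in law under $\mu_d$ to a pair of independent variables
$(\Xi_\infty,\Phi_\infty)$. Here $\Xi_\infty$ has law $\Pi_d$ and
$$
\Phi_\infty=\prod_{i=1}^d\prod_{k\ge1}M_{\tilde q_i^k}(\zeta_k,\zeta^i_k)
\in(0,\infty)\quad\mbox{almost surely}.
$$
By (\ref{eqn:CS}) and (\ref{eqn:good}), $\Phi\le C_K^{d/2}W$, so $\Phi$ is
uniformly integrable by Lemma \ref{thm:UI}. The numerator and denominator in
(\ref{eqn:claim}) thus converge to $\E[\Phi_\infty]\int Fd\Pi_d$ and
$\E[\Phi_\infty]\in(0,\infty)$, respectively. This proves the claim.

\medskip\noindent
{\it Step 3: conclusion.}
At most $d_*\mathcal N$ vertices have a free neighbor whose configuration is
outside $\cG_K$. By (\ref{eqn:bad}) and (\ref{eqn:claim}), the upper limit of
the supremum in (\ref{eqn:uniform}) is at most
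$2\|F\|_\infty d_*\log(2C_1)/\log(1/\eta)$. Letting $\eta\to0$ proves (ii).

A fixed graph satisfies the hypotheses of (ii) for some $d_*$ and $q_*$, and
then each term of the sum in (\ref{eqn:uniform}) tends to zero. In
$\E[\prod_vF_v(\Xi(y^v))]$ we may therefore replace the factors by
$\int F_v\,d\Pi_{d_v}$ one at a time, each time conditioning on all the other
vertices. This proves (i). \qed

\subsection{Proof of Theorem \ref{thm:global}}

Let $\Phi=\prod_{e=uv}R_{q_e}(y^u,y^v)$. By (\ref{eqn:CS}),
$\Phi\le\prod_vW_v(y^v)$. Under $\prod_v\mu_{d_v}$ the factors on the right
are independent, so Lemma \ref{thm:UI} shows that $\Phi$ is uniformly
integrable. Let $\zeta_k^v$ be independent Gaussian variables with means
$(2/d_v-1)\epsilon_k/\sqrt k$ and variances $2/d_v$. By (F3),
(\ref{eqn:good}) and (\ref{eqn:tight}), under the product measure $\Phi$
converges in law, jointly with the $\xi_k(y^v)$, to
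$$
\Phi_\infty=\prod_{k\ge1}\Phi_k\in(0,\infty),\qquad
\Phi_k=\prod_{e=uv}M_{q_e^k}(\zeta^u_k,\zeta^v_k).
$$
Hence $Z_N\to\E[\Phi_\infty]\in(0,\infty)$. The density $\Phi/Z_N$ is
uniformly integrable and its limit is strictly positive, which gives the two
directions of contiguity. It also follows that the limit law of the
$\xi_k(y^v)$ under $\P$ is the law of the $\zeta_k^v$ weighted by
$\Phi_\infty/\E[\Phi_\infty]$.

The $\Phi_k$ are independent. Their partial products are dominated by
$\prod_v\prod_{e\ni v}\prod_kM_{q_e^k}(\zeta_k^v,\zeta_k^v)^{1/2}$, which is
integrable because $\sum_{e\ni v}q_e^k/(2(1+q_e^k))$ is less than $d_v/4$ and
decays exponentially in $k$. Thus $\E[\Phi_\infty]=\prod_k\E[\Phi_k]$, and
different $k$ remain independent after the weighting. Finally, the Gaussian
density of $\zeta=(\zeta^v_k)_{v\in V}$, multiplied by $\Phi_k$, is
$$
\prod_v\Big(\frac{d_v}{4\pi}\Big)^{1/2}\prod_e(1-q_e^{2k})^{-1/2}
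\exp\Big\{-\frac12\zeta\cdot Q_k\zeta+b_k\cdot\zeta
-\sum_v\frac{b_k(v)^2}{d_v}\Big\}.
$$
This identifies the means and covariances, and integration gives
(\ref{eqn:Z}). \qed

\subsection{Proof of Theorem \ref{thm:germ}}

The edges are conditionally independent, so it is enough to treat one edge
$e=vu$. If $u$ is pinned, then $\kappa_e=-1/\ell_e$, and $X_e$ is the
eigenvalue process of a Hermitian Brownian bridge ending at the zero matrix.
The change of variables turns this bridge into a Hermitian BM. In this case
$\widehat X_e$ is exactly a noncolliding BM started from $x^v$.

Let $u$ be free and write $q=q_e$. The change of variables preserves the
order of the paths, and a computation of means and covariances shows that it
maps Brownian bridges to Brownian bridges. Hence $\widehat X_e$ is a
noncolliding Brownian bridge from $\sigma_vy^v$ to $\sigma_vy^u/q$, of
duration $\ell_e/(1+\kappa_e\ell_e)=\sigma_v^2(q^{-2}-1)$.
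Let $X(\cdot)$ be a noncolliding BM started from $x^v$, and put
$$
y=y^v,\qquad \hat y=\frac{X(\tau_N)}{\sqrt{\sigma_v^2+\tau_N}},\qquad
e^{-s}=\frac{\sigma_v}{\sqrt{\sigma_v^2+\tau_N}}.
$$
Then $s\to0$, and $\hat y$ is distributed as the spectrum of
$e^{-s}Y+\sqrt{1-e^{-2s}}\,G$. By the Markov property, the law of
$\widehat X_e$ on $[0,\tau_N]$ has density
\begin{equation}
R_{qe^s}(\hat y,y^u)\big/R_q(y,y^u)
\label{eqn:ratio}
\end{equation}
with respect to that of $X(\cdot)$. This density has mean one, so it suffices
to show that it tends to one in probability.

Choose $q_*$ and $\theta$ with $q<q_*<\theta^2<1$. By contiguity,
(\ref{eqn:conc}) and (\ref{eqn:tight}), we may assume that $y$ and $y^u$ are
deterministic points of $\B(r)\cap\cG(\theta,K)$, with $K$ fixed.

Let $y'$ have law $\mu_2$ and be independent of $G$. Define $\hat y'$ from
$y'$ as $\hat y$ is defined from $y$, with the same $G$. Then $\hat y'$ also
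has law $\mu_2$, and the Hoffman--Wielandt inequality gives
$|\hat y-\hat y'|\le|y-y'|$. By (\ref{eqn:conc}), with probability tending to
one,
$$
\varrho(\hat y)\le\varrho(y)+\varrho(y')+\varrho(\hat y')\le2r.
$$

For $g\in\cP_n$, the mean of $g(\hat y)$ is $(e^{sL_2}g)(y)$.
Let $2k\le n$. By (\ref{eqn:A1}) and Duhamel's formula,
$\|e^{sL_2}-e^{sA_0}\|\le C\delta$ on the invariant subspace $\cP_{2k}$.
By (\ref{eqn:Mehler0}), evaluation at $y$ on this subspace has norm at most
$\theta^{-k}R^0_\theta(y,y)^{1/2}\le C_K\theta^{-k}$. It follows that
\begin{align*}
\E[\xi_k(\hat y)]&=e^{-ks}\xi_k(y)+O(\delta\theta^{-k}),\\
\E[\xi_k(\hat y)^2]&=e^{-2ks}\xi_k(y)^2+1-e^{-2ks}+O(\delta\theta^{-k}).
\end{align*}
Thus $\xi_k(\hat y)-\xi_k(y)\to0$ in probability for each fixed $k$, and
$\sum_{k\le n/2}\theta^{2k}\xi_k(\hat y)^2$ has bounded mean. The terms with
$n/2<k\le n$ are negligible on $\B(2r)$ by (\ref{eqn:tk}). Hence
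$\hat y\in\cG(\theta^2,K')$ with probability arbitrarily close to one when
$K'$ is large. Now (\ref{eqn:good}), with $\theta^2$ in place of $\theta$,
shows that (\ref{eqn:ratio}) tends to one in probability. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
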